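# A Tight Lower Bound for the Manifold Proximal Linear Method for Sparse Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse spectral clustering (SSC) adds an $\ell_1$ penalty to the eigenvalue problem behind spectral clustering. The manifold proximal linear method (ManPL) finds an $\epsilon$-stationary point of SSC in $O(\Delta/\epsilon^2)$ iterations, where $\Delta$ is the initial optimality gap. The classical lower bounds of this order use specially built objective functions, and they do not apply to SSC. In this paper, we construct graphs on which the bound is attained up to a constant factor. The graphs need only $n=O(\log(1/\epsilon))$ vertices, so ManPL can take $2^{\Omega(n)}$ iterations. This happens from the spectral initialization, with a constant eigengap, and for every method with a sufficient decrease property. We also prove that predicting the output of ManPL is PSPACE-hard. Both results carry over to multiple-kernel SSC.

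## 1 Introduction

Spectral clustering groups $n$ data points by means of a symmetric nonnegative affinity matrix $S$. Let $D=\mathrm{Diag}(S\mathbf 1)$ and $L=I-D^{-1/2}SD^{-1/2}$. For $C$ clusters, a *spectral embedding* is a minimizer of $\langle L,UU^\top\rangle$ over the Stiefel manifold $\mathcal M=\{U\in\mathbb R^{n\times C}:U^\top U=I\}$. The SSC model (Lu et al., 2016) refines this embedding by solving
$$
\min_{U\in\mathcal M}\ F(U)\equiv\langle L,UU^\top\rangle+\lambda\|UU^\top\|_1. \tag{1.1}
$$

Wang et al. (2020) introduced ManPL for (1.1), together with an alternating version (AManPL) for the multiple-kernel model of Park and Zhao (2018). They proved that both methods reach an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations.

Their analysis uses little of the structure of (1.1). The smooth term is a convex quadratic whose off-diagonal coefficients all have one sign, and the penalty is fixed up to one scalar. A natural starting point is also available, namely the spectral embedding. One may therefore hope for a better exponent, or for a bound polynomial in $n$ and $\log(1/\epsilon)$. We show that neither is possible.

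**Our contributions** are the following.

(i) We construct instances of (1.1) on which ManPL, started at the spectral embedding, needs $\Omega(\Delta/\epsilon^2)$ iterations. All constants in the upper bound stay bounded on these instances, so the two bounds match.

(ii) We show that $O(\log(1/\epsilon))$ data points suffice. Every path from the spectral embedding to a stationary point that stays below the initial objective value is then exponentially long. Hence the bound also covers inexact and other descent methods.

(iii) We prove that it is PSPACE-hard to predict the embedding that ManPL approaches.

(iv) We extend these results to AManPL.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\mathbf 1$ for the all-ones vector. The tangent space of $\mathcal M$ at $U$ is $\mathrm T_U\mathcal M$. We put $F^*=\min_{\mathcal M}F$ and $\Delta=F(U^0)-F^*$, where $U^0$ is the starting point.

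## 2 A Lower Bound for ManPL for SSC

Fix $t>0$. At $U\in\mathcal M$, ManPL forms the convex model
$$
F_U(V)=\langle L,UU^\top\rangle+2\langle LU,V\rangle+\lambda\|UU^\top+UV^\top+VU^\top\|_1
$$
and the direction
$$
V(U)=\operatorname*{argmin}_{V\in \mathrm T_U\mathcal M}\ F_U(V)+\frac1{2t}\|V\|^2. \tag{2.1}
$$
It then sets $U^{i+1}=\mathrm{Retr}_{U^i}(\alpha_iV(U^i))$. Here $\mathrm{Retr}$ is a retraction, $\gamma\in(0,1)$, and $\alpha_i$ is the largest of $1,\gamma,\gamma^2,\dots$ for which
$$
F(U^{i+1})\le F(U^i)-\frac{\alpha_i}{2t}\|V(U^i)\|^2. \tag{2.2}
$$
We assume that $\|\mathrm{Retr}_U(V)-U\|\le M_1\|V\|$ and $\|\mathrm{Retr}_U(V)-U-V\|\le M_2\|V\|^2$, with $M_1,M_2$ independent of $n$. The polar retraction has $M_1=1$ and $M_2=1/2$.

Following Wang et al. (2020), we call $U$ *$\epsilon$-stationary* if $\|V(U)/t\|\le\epsilon$. Their proof shows that such a point is found within
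$$
1+c_0\,\Delta/\epsilon^2 \tag{2.3}
$$
iterations, where $c_0$ depends only on $C,t,\gamma,M_1,M_2$ and an upper bound on $n\lambda$. A matching example must therefore keep $n\lambda$ bounded.

The inexact methods of Zheng et al. (2025) and He et al. (2025) also have $O(\epsilon^{-2})$ bounds on their outer iterations. For general smooth functions, this order is essentially sharp for steepest descent (Cartis et al., 2010) and optimal in the oracle model (Carmon et al., 2020). Those examples are not of the form (1.1).

Exponential behavior is known for other structured problems. Jarre (2013) showed that piecewise linear descent paths on Nesterov's Chebyshev–Rosenbrock function need exponentially many segments. Fearnley et al. (2024) proved that finding KKT points of quadratic programs is CLS-complete. Roughgarden and Wang (2016) proved that predicting Lloyd's algorithm is PSPACE-complete. Closest to our approach, Šíma and Orponen (2001, 2003) embedded binary counters and space-bounded computations in symmetric Hopfield networks. We borrow their idea of letting a decreasing energy drive a counter. The difficulty in (1.1) is that there are no saturating units or free linear terms, and the graph itself determines the starting point.

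Our lower bound uses only one property of the algorithm. For $\sigma>0$, we call $\{U^i\}\subset\mathcal M$ a *$\sigma$-descent sequence* if
$$
F(U^K)+\sigma\sum_{i<K}\|U^{i+1}-U^i\|^2\le F(U^0)\qquad\text{for all }K. \tag{2.4}
$$
By (2.2), ManPL satisfies (2.4) with $\sigma=1/(2tM_1^2)$. So does any method that applies this line search to other tangent directions, such as inexact or Newton-type directions. Condition (2.4) does not require the objective to decrease at every step.

Our two main results are as follows. Both are proved in the appendix.

**Theorem 2.1.** *Fix $C\ge1$ and $t,\sigma>0$. There exist $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\lambda=1/(4n)$ and $2^{-cn}\le\epsilon\le cn^{-3}$. Then there is an $n\times n$ affinity matrix with positive rational entries such that, for every spectral embedding $U^0$:*

*(a) The $C$-th and $(C+1)$-st smallest eigenvalues of $L$ differ by at least $1/20$, and $\Delta\le50/n^2$.*

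*(b) Let $U^0,\dots,U^K\in\mathcal M$ satisfy $F(U^i)\le F(U^0)$ and $\|U^{i+1}-U^i\|\le1/(40\sqrt n)$. If $U^K$ is $\epsilon$-stationary, then*
$$
\sum_{i<K}\|U^{i+1}-U^i\|\ge \frac{c}{n^2\epsilon}.
$$

*(c) If the $K$-th term of a $\sigma$-descent sequence starting at $U^0$ is $\epsilon$-stationary, then*
$$
K\ \ge\ \frac{c}{n^2\epsilon^2}\ \ge\ \frac{c}{50}\cdot\frac{\Delta}{\epsilon^2}.
$$

Thus (2.3) is tight up to a constant factor, for accuracies ranging from inverse polynomial to exponentially small. Taking $n=\lceil c^{-1}\log_2(1/\epsilon)\rceil$ gives
$$
K=\Omega\big(\epsilon^{-2}/\log^2(1/\epsilon)\big)=2^{\Omega(n)}.
$$
In particular, ManPL admits no bound of the form $2^{o(n)}\epsilon^{-2+\delta}$ with $\delta>0$.

**Theorem 2.2.** *Fix $C,t,\gamma$ and the retraction. Given a rational affinity matrix and two indices $v,v'$, run ManPL with $\lambda=1/(4n)$ from a spectral embedding. It is PSPACE-hard, under polynomial-time Turing reductions, to distinguish between two cases: row $v$ has larger norm than row $v'$ at every limit point, or it has smaller norm at every limit point.*

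## 3 A Construction of the Hard Graphs from Reversible Networks

In this section, we build a graph with an exponentially long sequence of vertex sets $X_0,X_1,\dots,X_N$. A descent sequence will have to move its mass through these sets in order. The sets encode successive states of a reversible computation, which allows the same few vertices to be reused.

### 3.1 Reversible Networks

We use networks in the style of Fredkin and Toffoli (1982). A *network* has $m\ge2$ gates. Gate $j$ holds a *letter* $x_j\in\Sigma=\{0,1\}^3$ and has a permutation $\varphi_j$ of $\Sigma$. Wires match the $3m$ output bits bijectively to the $3m$ input bits. In one step, each gate computes $\varphi_j(x_j)$, and the wires deliver these bits to form the next state.

A *timed run* is a sequence of consecutive states $x^0,\dots,x^\nu$, with $\nu\ge1$, together with the following data.

- A *start pair* $(j,a)$ such that $x^k_j=a$ if and only if $k=0$.
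- A *stop pair* $(j,a)$ such that $x^k_j=a$ if and only if $k=\nu$.
- Weights $q_j:\Sigma\to\mathbb Z$ such that $\sum_jq_j(x_j^k)$ increases by exactly one at each step.
- A number $\Lambda\ge\sum_j\max_a|q_j(a)|$.

**Lemma 3.1.** *For every $d\ge2$ there is a timed run with $m=d$, $\nu=3\cdot2^d-4$ and $\Lambda=6\cdot2^d$. Its state at any given time can be computed in time polynomial in $d$.*

We call this run the *clock*. It is constructed in the appendix.

### 3.2 The Graph

Take a timed run and an integer $b\le\Lambda$, and put
$$
\theta=1/b,\qquad\beta=m/b,\qquad\eta=\theta/\Lambda.
$$
We assume throughout that $\beta$ is below a small constant depending only on $C,t,\sigma$. This also forces $b$ to be large.

**Vertices.** The vertex set $\mathcal V$ has two parts. The *tail* consists of disjoint sets $X_0,\dots,X_5$, where $|X_0|\in\{b-1,b\}$, $|X_1|=b$, and the other four sets are singletons. The *network vertices* are the triples $(r,j,a)\in\mathbb Z_6\times\{1,\dots,m\}\times\Sigma$. Let $N=\nu+6$ and
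$$
X_{k+6}=\{(k\bmod 6,\,j,\,x^k_j):1\le j\le m\},\qquad 0\le k\le\nu.
$$
We set $X_k=\emptyset$ for $k<0$ and $k>N$.

The *class* $r(v)\in\mathbb Z_6$ of a vertex is $k$ for $v\in X_k$ in the tail, and $r$ for $v=(r,j,a)$. Tail vertices have $\omega_v=1$. A network vertex $v=(r,j,a)$ has $\omega_v=1/\sqrt m$ and $p_v=-\eta q_j(a)$.

Define heights $h_k=(7-k)\theta$ for $0\le k\le5$ and $h_k=\sum_{v\in X_k}p_v$ for $6\le k\le N$. Since $|h_6|\le\theta$,
$$
h_k-h_{k+1}\ge\eta\quad(0\le k<N),\qquad h_0-h_1=h_1-h_2=\theta\ge b\eta. \tag{3.1}
$$

**The quadratic form.** For $z\in\mathbb R^{\mathcal V}$, let
$$
Y_r=\sum_{r(v)=r}\omega_vz_v,\qquad s_{rj}=\sum_az_{(r,j,a)},\qquad\bar s_r=\frac1m\sum_js_{rj},
$$
$$
\Gamma=\sum_r(-1)^rY_r,\qquad \mathrm{Var}=\sum_{r,j}(s_{rj}-\bar s_r)^2.
$$
Define the symmetric matrix $Q$ by
$$
z^\top Qz=\Gamma^2+4\sum_{r=0}^2Y_rY_{r+3}+\frac14\mathrm{Var}+\sum_{k=0}^5h_k\|z_{X_k}\|^2+m\sum_{v=(r,j,a)}p_vz_v(2\bar s_r-z_v). \tag{3.2}
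$$

The first two terms are the Motzkin–Straus (1965) form of a hexagon. They vanish when the mass lies on three consecutive classes in proportions $(1-\alpha,1,\alpha)$, so mass can travel around the hexagon at no cost. The third term spreads the mass evenly over the gates. The last two terms give $X_k$ the height $h_k$. The last term is chosen so that it does not disturb the even spread, which matters because $\eta$ may be exponentially small.

**Forbidden pairs.** We say that $(j,a)$ *clashes* with $(j',a')$ if some wire runs from gate $j$ to gate $j'$ and the corresponding bits of $\varphi_j(a)$ and $a'$ differ. The following unordered pairs are *forbidden*.

- (F1) A tail vertex in $X_k$ and any vertex outside $X_{k-3}\cup\dots\cup X_{k+3}$.
- (F2) The vertices $(r,j,a)$ and $(r+1,j',a')$, if $(j,a)$ clashes with $(j',a')$, or $(j,a)$ is the stop pair, or $(j',a')$ is the start pair.

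Let $A_{vv'}=1$ on forbidden pairs and $A_{vv'}=Q_{vv'}$ elsewhere, and put $R=\mathbf 1\mathbf 1^\top-A$.

For vertices in different classes, $Q_{vv'}=-\omega_v\omega_{v'}$ if the classes are neighbors in $\mathbb Z_6$, and $Q_{vv'}=\omega_v\omega_{v'}$ otherwise. All off-diagonal entries of $Q$ lie in $[-1,1]$. Hence $A\ge Q$ entrywise, and $R$ has off-diagonal entries in $[0,2]$ and diagonal entries in $[-1,2]$.

Moreover, $R_{vv'}\ge1/2$ between $X_k$ and $X_{k+1}$ for $k\le5$, and between network vertices whose classes differ by $2$ or $3$. These pairs connect $\mathcal V$. So the largest eigenvalue $\mu\le2|\mathcal V|$ of $R$ has a positive unit eigenvector $u_\circ$.

**The affinity matrix.** Add $C-1$ further vertices, so that
$$
n=|X_0|+b+48m+C+3\in[2b,3b].
$$
With $\lambda=1/(4n)$, set
$$
L_\circ=0_{C-1}\oplus\lambda(\mu I-R),\qquad\phi=(\mathbf 1,u_\circ),\qquad S_\circ=\mathrm{Diag}(\phi)(I-L_\circ)\mathrm{Diag}(\phi).
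$$
The matrix $I-L_\circ$ is entrywise nonnegative and fixes $\phi$. Hence $S_\circ$ is an affinity matrix with degrees $\phi_v^2$ and normalized Laplacian $L_\circ$.

Finally, let $S$ be a symmetric matrix with positive rational entries, so close to $S_\circ$ that its normalized Laplacian satisfies
$$
\|L-L_\circ\|\le\eta n^{-3}. \tag{3.3}
$$
This $S$ is the hard instance.

## 4 A Lower Bound for AManPL for Multiple-Kernel SSC

Given Laplacians $L^{(1)},\dots,L^{(T)}$ and $\rho>0$, multiple-kernel SSC minimizes
$$
\Big\langle\sum_\ell w_\ell L^{(\ell)},UU^\top\Big\rangle+\lambda\|UU^\top\|_1+\rho\sum_\ell w_\ell\log w_\ell
$$
over $U\in\mathcal M$ and $w$ in the probability simplex. AManPL alternates an exact minimization in $w$ with one ManPL step in $U$. Wang et al. (2020) define $\epsilon$-stationarity by (2.1) at the current $w$ and prove an $O(\epsilon^{-2})$ bound. This bound is also tight.

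**Theorem 4.1.** *For all $T\ge1$ and $\rho>0$, the iteration bound of Theorem 2.1(c) and the hardness result of Theorem 2.2 hold for AManPL with $T$ kernels, started at a spectral embedding of the average Laplacian.*

## 5 Conclusion

We showed that the $O(\Delta/\epsilon^2)$ bound for ManPL is attained on SSC itself, by graphs with logarithmically many vertices, and that the output of the method is PSPACE-hard to predict. Expressed in $\epsilon$ alone, the upper and lower bounds differ by a factor of order $\log^2(1/\epsilon)$.

The lower bound concerns descent sequences from the spectral embedding. It does not rule out faster algorithms that use long steps or other starting points. Our affinity matrices are designed for the worst case, and we do not know whether the same behavior occurs for Gaussian kernels of low-dimensional data.

## Appendix A Preliminaries

**Definition A.1.** The *slope* of a function $f$ on $\mathcal M$, or on a sphere, is
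$$
|\nabla f|(U)=\limsup_{U'\to U}\frac{\max\{f(U)-f(U'),0\}}{\|U-U'\|}.
$$

The next lemma adapts a standard property of proximal linear steps (Drusvyatskiy and Paquette, 2019). Let $\kappa=6\sqrt C$ and $\kappa_t=4+8\kappa t$.

**Lemma A.2.** *Let $\lambda=1/(4n)$, and let $U$ be $\epsilon$-stationary. Then some $\hat U\in\mathcal M$ satisfies $F(\hat U)\le F(U)$, $\|\hat U-U\|\le\kappa_t\epsilon$ and $|\nabla F|(\hat U)\le\kappa_t\epsilon$.*

*Proof.* The eigenvalues of $L$ lie in $[0,2]$. Hence $|F(U+V)-F_U(V)|\le3\|V\|^2$ for all $V$, and $F_U$ is $5\sqrt C$-Lipschitz. It follows that
$$
|F(U')-F_U(V')|\le\kappa r^2\quad\text{if }\ \|U'-U\|\le r\ \text{ and }\ \|U'-U-V'\|\le r^2/2. \tag{A.1}
$$
Let $\hat U$ minimize $F+2\kappa\|\cdot-U\|^2$ over $\mathcal M$, and put $r=\|\hat U-U\|$. Then $F(\hat U)\le F(U)$ and $|\nabla F|(\hat U)\le4\kappa r$.

Write $V=V(U)$. Comparing $\hat U$ with the polar retraction of $V$ and using (A.1), we get
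$$
F(\hat U)+2\kappa r^2\le F_U(V)+3\kappa t^2\epsilon^2.
$$
Let $V'$ be the tangent component of $\hat U-U$. The normal component is $-U(\hat U-U)^\top(\hat U-U)/2$, which has norm at most $r^2/2$. Optimality in (2.1) gives
$$
F_U(V')\ge F_U(V)-\langle V,V'-V\rangle/t\ge F_U(V)-\epsilon r.
$$
By (A.1), $F(\hat U)\ge F_U(V)-\epsilon r-\kappa r^2$. Therefore $\kappa r^2\le\epsilon r+3\kappa t^2\epsilon^2$, and so $r\le\epsilon/\kappa+2t\epsilon$. ∎

## Appendix B Proofs

Constants in $O(\cdot)$ depend only on $C$. We often use $\theta\sqrt m\le\sqrt\theta=\sqrt{\beta/m}$.

Let $F_\circ$ be the objective (1.1) with $L_\circ$ in place of $L$. Define
$$
E(u)=\|u\|_1^2-u^\top Ru,\qquad f_\circ=\lambda(C-1+\mu).
$$
For a unit vector $u\in\mathbb R^{\mathcal V}$, we have $F_\circ(I_{C-1}\oplus u)=f_\circ+\lambda E(u)$.

### B.1 Analysis of the Construction

*Proof of Lemma 3.1.* A letter consists of a stored bit, an up signal and a down signal. We write $0$ and $1$ for letters without a signal, and attach an arrow when a signal is present. Every gate applies
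$$
0\mapsto0,\qquad1\mapsto1,\qquad0{\downarrow}\mapsto0{\downarrow},\qquad0{\uparrow}\mapsto1{\downarrow},\qquad1{\uparrow}\mapsto0{\uparrow},
$$
extended to a permutation of $\Sigma$. Stored bits return to their own gate. Up signals pass from gate $j$ to gate $j+1$, and down signals to gate $j-1$. The down output of gate $1$ feeds its own up input, and the up output of gate $d$ feeds its own down input.

Let $\ell_j=3(2^j-1)$, so that $\ell_j=2\ell_{j-1}+3$. Suppose that gate $j$ holds $0{\downarrow}$, all lower gates hold $0$, and there is no other signal. We claim that after $\ell_j$ steps the signal has left through the up output of gate $j$, and the stored bits of gates $1,\dots,j$ are $0$ again. This follows by induction on $j$. Gate $j$ passes through the five phases below, and the lower gates perform their own cycle during the second and fourth phases.

| Time | Letter $a$ | $q_j(a)$ |
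|---|---|---|
| $0$ | $0{\downarrow}$ | $-j$ |
| $1,\dots,\ell_{j-1}$ | $0$ | $0$ |
| $\ell_{j-1}+1$ | $0{\uparrow}$ | $\ell_{j-1}+1-j$ |
| $\ell_{j-1}+2,\dots,2\ell_{j-1}+1$ | $1$ | $\ell_{j-1}+1$ |
| $2\ell_{j-1}+2$ | $1{\uparrow}$ | $2\ell_{j-1}+2-j$ |

Give all other letters weight zero. The same induction shows that the weights of gates $1,\dots,j$ sum to $k-j$ at each time $k<\ell_j$. Also, $|q_j|\le\ell_j$.

Take $j=d$ and $\nu=\ell_d-1$, with start pair $(d,0{\downarrow})$ and stop pair $(d,1{\uparrow})$. The table determines the state at any time by a recursion of depth $d$. ∎

For $0\le k<N$, the *window* is $W_k=X_{k-1}\cup X_k\cup X_{k+1}\cup X_{k+2}$. We also divide each $X_i$ into *cells*. The sets $X_0$ and $X_1$ are one cell each, and all other cells are single vertices.

**Lemma B.1.** *(a) No window contains a forbidden pair.*

*(b) Let $0\le i\le N$ and fix a sign. If $v$ has class $i\pm1$ and $v\notin X_{i\pm1}$, then $v$ forms a forbidden pair with every vertex of some cell of $X_i$.*

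*Proof.* (a) The indices in a window differ by at most three, which excludes (F1). Network vertices of a window in neighboring classes come from consecutive states, so they do not clash. The earlier one is not the stop pair and the later one is not the start pair. This excludes (F2).

(b) If $i\le5$, then (F1) applies. Let $i\ge6$.

Suppose that $v\in X_l$ is a tail vertex. Its non-forbidden partners of class $i$ lie in $X_{l\mp1}$, and $l\mp1\ne i$. This set is empty, a tail set, or $X_6$. It cannot contain $X_i$, since only $x^0$ contains the start pair.

Suppose that $v$ is a network vertex. If $i\pm1$ equals $N+1$ or $5$, use the stop or start pair in $X_i$. Otherwise, the letter of $v$ differs from the letter at the same gate in $X_{i\pm1}$. For the plus sign, one of its input bits is wrong. For the minus sign, one of its output bits is wrong, since $\varphi_j$ is injective. The wire carrying this bit gives a clash with a vertex of $X_i$. ∎

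**Definition B.2.** A unit vector $u\in\mathbb R^{\mathcal V}$ is *at stage* $k\in\{0,\dots,N-1\}$ if its sum over every cell of $X_k$ and $X_{k+1}$ is at least $\omega/10$, where $\omega$ is the value of $\omega_v$ on that cell. It is *firmly at stage* $k$ if these sums are at least $\omega/5$.

The following lemma places the spectral embedding at the beginning of the sequence.

**Lemma B.3.** *The vector $u_\circ$ is firmly at stage $0$, and $E(u_\circ)\le20\theta$. The matrix $L_\circ$ has $C$ zero eigenvalues, and its other eigenvalues are at least $1/12$.*

*Proof.* Let $B=X_0\cup X_1\cup X_2$, so that $|B|\in\{2b,2b+1\}$, and let $B'=\mathcal V\setminus B$. On $B$, the matrix $R$ is twice the adjacency matrix of the complete bipartite graph with sides $X_0\cup X_2$ and $X_1$, minus a diagonal matrix with entries in $[0,7\theta]$. Hence
$$
\mu\ge2\sqrt{b(|B|-b)}-7\theta\ge|B|-8\theta.
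$$
The only nonzero entry of $R$ between $B$ and $B'$ joins $X_2$ to $X_3$, and it equals $2$. Since $|B'|=48m+3$, Weyl's inequality shows that the second largest eigenvalue of $R$ is at most $O(m)$. The nonzero eigenvalues of $L_\circ$ are therefore at least $\lambda b\ge1/12$.

Write $u=u_\circ$ and $X_2=\{v\}$. The eigenvalue equation at $v$ gives $u_v\le2\sqrt{b+1}/\mu\le2/\sqrt b$. Summing the equations over $B'$ gives
$$
(\mu-2|B'|)\|u_{B'}\|_1\le2u_v,
$$
so $\|u_{B'}\|_1\le4b^{-3/2}$. Thus
$$
E(u)=\|u\|_1^2-\mu\le\big(\sqrt{|B|}+4b^{-3/2}\big)^2-|B|+8\theta\le20\theta.
$$
Finally, $\mu=u^\top Ru\le4\|u_{X_0}\|_1\|u_{X_1}\|_1+O(1)$. Both norms are at most $\sqrt b$, so both are at least $\sqrt b/3$. ∎

### B.2 Analysis of the Objective Function

Let $u$ be a unit vector, and evaluate $Y_r,s_{rj},\Gamma$ and $\mathrm{Var}$ at $z=|u|$. Let $\mathcal F(v)$ be the set of vertices of class $r(v)\pm1$ that form a forbidden pair with $v$. Define
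$$
G_v=2\omega_vY_{r(v)+3}+\sum_{v'\in\mathcal F(v)}z_{v'}+2\sum_{v':\,u_vu_{v'}<0}R_{vv'}z_{v'}\ \ge0.
$$

**Lemma B.4.** *Every unit vector satisfies*
$$
E(u)\ge\Gamma^2+\frac18\mathrm{Var}+\sum_vz_vG_v-40\theta.
$$

*Proof.* By the definition of $R$,
$$
E(u)=z^\top Az+4\sum_{u_v>0>u_{v'}}R_{vv'}z_vz_{v'}. \tag{B.1}
$$
We have $A\ge Q$ entrywise, and $A_{vv'}-Q_{vv'}\ge1$ for $v'\in\mathcal F(v)$. The tail heights are positive. It remains to bound the last term of (3.2).

We use $s(2\bar s+s)\le5\bar s^2+3(s-\bar s)^2$ and $\sum_j\max_a|p_{(r,j,a)}|\le\theta$. The absolute value of that term is then at most
$$
5\theta\sum_rm\bar s_r^2+3\beta\,\mathrm{Var}.
$$
Since $\sum_rm\bar s_r^2\le\sum_{r,j}s_{rj}^2\le8$ and $3\beta\le1/8$, the claim follows. ∎

When $u$ is at stage $k$, we call a vertex $v$ *stray* if $v\notin W_k$ or $u_v<0$. The next lemma shows that a vector with small $E(u)$ stays close to its window.

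**Lemma B.5.** *Let $u$ be at stage $k$, with $E(u)\le40\theta$.*

*(a) Every stray vertex has $G_v\ge1/(10\sqrt m)$. The sum of $z_v$ over all stray vertices is $O(\theta\sqrt m)$.*

*(b) The vector $u$ is firmly at some stage $k'$ with $|k'-k|\le1$.*

*Proof.* (a) We have $Y_k,Y_{k+1}\ge1/10$. If $v$ has class $k+3$ or $k+4$, the first term of $G_v$ gives the bound. For any other $v\notin W_k$, Lemma B.1(b) applies with $i=k$ or $i=k+1$, and the second term gives the bound. If $v\in W_k$ and $u_v<0$, then $R_{vv'}\ge1$ for all $v'$ in one of $X_k,X_{k+1}$, and the third term gives the bound. Finally, Lemma B.4 gives $\sum_vz_vG_v\le80\theta$.

(b) Lemma B.4 also gives $\Gamma^2,\mathrm{Var},Y_rY_{r+3}=O(\theta)$. For $k-1\le i\le k+2$, let $y_i=\sum_{v\in X_i}\omega_vz_v$. By (a), $y_i=Y_i+O(\sqrt\theta)$, so
$$
y_{k-1}-y_k+y_{k+1}-y_{k+2}=O(\sqrt\theta),\qquad\min\{y_{k-1},y_{k+2}\}=O(\sqrt\theta).
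$$
If $X_i$ consists of network vertices, then (a) and the bound on $\mathrm{Var}$ give $u_v=y_i/\sqrt m+O(\sqrt\theta)$ for $v\in X_i$. Thus, in all cases, the sum of $u$ over a cell of $X_i$ is $(y_i+O(\sqrt\beta))\,\omega$, and $\|u_{X_i}\|\le y_i+O(\sqrt\beta)$. Since $\|u\|=1$, we get $\sum_iy_i\ge1-O(\sqrt\beta)$.

If $y_{k+2}=O(\sqrt\theta)$, then
$$
y_k\ge\tfrac12-O(\sqrt\beta),\qquad\max\{y_{k-1},y_{k+1}\}\ge\tfrac14-O(\sqrt\beta).
$$
So $u$ is firmly at stage $k-1$ or $k$. If instead $y_{k-1}=O(\sqrt\theta)$, the same argument gives stage $k$ or $k+1$. An empty set has $y_i=0$, so the new stage lies in $\{0,\dots,N-1\}$. ∎

The following lemma is the main step. It excludes nearly stationary points before the last stage.

**Lemma B.6.** *Let $u$ be at stage $k\le N-2$, with $E(u)\le40\theta$. Then the slope of $E$ on the unit sphere at $u$ exceeds $\eta/100$.*

*Proof.* Put $\delta=\eta/200$ and $\tau=E(u)$, so that $|\tau|\le40\theta$. Suppose that the slope is at most $2\delta$. Let $g(e)$ be half the one-sided derivative of $E-\tau\|\cdot\|^2$ at $u$ in direction $e$. Since $E$ is homogeneous of degree two,
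$$
g(e)\ge-\delta\|e\|\qquad\text{for all }e\in\mathbb R^{\mathcal V}. \tag{B.2}
$$

*Step 1: $u$ vanishes on stray vertices.* Suppose that $v$ is stray and $u_v\ne0$. By (B.1), half the derivative of $E$ with respect to $z_v$ is at least $G_v-|\Gamma|$, plus the contribution of the last three terms of (3.2). For a tail vertex, this contribution is nonnegative. For $v=(r,j,a)$, it is
$$
\tfrac14(s_{rj}-\bar s_r)+mp_v(\bar s_r-z_v)+\sum_{j',a'}p_{(r,j',a')}z_{(r,j',a')}.
$$
This is $O(\sqrt\theta)$, because $\mathrm{Var}=O(\theta)$ and hence all $s_{rj'}$ are $O(1/\sqrt m)$. By Lemma B.5(a), the unit direction $e$ that decreases $z_v$ has
$$
g(e)\le-\frac1{10\sqrt m}+O(\sqrt\theta)<-\delta.
$$
This contradicts (B.2). Hence $u=z$ is nonnegative and supported in $W_k$.

*Step 2: the objective on the window.* For nonnegative $z$ supported in $W_k$, define $y_i$ as above. Changing the sign of $\Gamma$ if necessary, write $\Gamma=y_{k-1}-y_k+y_{k+1}-y_{k+2}$. By Lemma B.1(a),
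$$
E(z)-\tau\|z\|^2=\Gamma^2+4y_{k-1}y_{k+2}+\sum_iE_i, \tag{B.3}
$$
where $i$ ranges over the nonempty sets of the window. For a tail set, $E_i=(h_i-\tau)\|z_{X_i}\|^2$. For a network set, write $z_v=y_i/\sqrt m+\tilde z_v$, where $\sum_{v\in X_i}\tilde z_v=0$. Then $z_v(2\bar s_r-z_v)=y_i^2/m-\tilde z_v^2$, which gives the exact identity
$$
E_i=(h_i-\tau)y_i^2+\sum_{v\in X_i}\Big(\frac14-\tau-mp_v\Big)\tilde z_v^2. \tag{B.4}
$$
Each coefficient in the last sum is at least $1/8$.

*Step 3: four test directions.* For a network set, let $e_i=\mathbf 1_{X_i}/\sqrt m$. For a tail set, let $e_i$ be the coordinate vector of a largest entry of $z_{X_i}$. Put $\zeta_i=\langle e_i,z\rangle$. By (B.3) and (B.4),
$$
\begin{aligned}
g(e_k)&=-\Gamma+(h_k-\tau)\zeta_k,\\
g(e_{k+1})&=\Gamma+(h_{k+1}-\tau)\zeta_{k+1},\\
g(e_{k+2})&=-\Gamma+2y_{k-1}+(h_{k+2}-\tau)\zeta_{k+2}.
\end{aligned}
$$
Small moves along $\pm e_k$ and $\pm e_{k+1}$ preserve nonnegativity. Hence $|g(e_k)|,|g(e_{k+1})|\le\delta$, and eliminating $\tau$ gives
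$$
h_k-h_{k+1}\le(\Gamma+\delta)\big(\zeta_k^{-1}+\zeta_{k+1}^{-1}\big).
$$
We have $\zeta_k,\zeta_{k+1}\ge1/10$ if $k\ge2$, and $\zeta_k,\zeta_{k+1}\ge1/(10b)$ if $k\le1$. In both cases (3.1) gives $\Gamma+\delta\ge\eta/20$, that is, $\Gamma\ge9\delta$.

The first two equations now imply $h_k>\tau>h_{k+1}$. In particular, $h_{k+2}<\tau$. So $g(e_{k+2})\ge-\delta$ yields $y_{k-1}\ge4\delta$, which is already a contradiction if $k=0$.

Otherwise, apply (B.2) to $e=-z_{X_{k-1}}$. Let $\xi=\|\tilde z_{X_{k-1}}\|$ for a network set, and $\xi=0$ for a tail set. Then $\|e\|\le y_{k-1}+\xi$. Since $h_{k-1}>\tau$, we obtain
$$
y_{k-1}\Gamma+\xi^2/8\le-g(e)\le\delta(y_{k-1}+\xi).
$$
Thus $y_{k-1}(\Gamma-\delta)\le\delta\xi-\xi^2/8\le2\delta^2$. The left side is at least $32\delta^2$, a contradiction. ∎

We now return to the Stiefel manifold. The range of any $U\in\mathcal M$ has dimension $C$, so it contains a unit vector $u$ supported in $\mathcal V$. Right multiplication by an orthogonal matrix preserves $F_\circ$ and its slope, and it brings $U$ to the form
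$$
U=\begin{pmatrix}Z&0\\H&u\end{pmatrix},\qquad H^\top u=0,\qquad Z=(I-H^\top H)^{1/2}. \tag{B.5}
$$
For $C=1$, the blocks $Z$ and $H$ are absent. We call $U$ *low* if $F_\circ(U)\le f_\circ+40\lambda\theta$.

**Lemma B.7.** *We have $F_\circ\ge f_\circ-40\lambda\theta$ on $\mathcal M$. If $U$ is low, then $E(u)\le40\theta$ and $\|H\|_1=O(\theta)$. If in addition $H\ne0$, then $|\nabla F_\circ|(U)\ge\lambda$.*

*Proof.* It suffices to consider low $U$. Put $s=\|H\|^2$. For every $\chi\in\{\pm1\}^{\mathcal V}$,
$$
\frac{F_\circ(U)}{\lambda}\ge C-1-s+2\|ZH^\top\|_1+\langle\mu I-R+\chi\chi^\top,\ uu^\top+HH^\top\rangle. \tag{B.6}
$$

First take $\chi=\mathbf 1$, so that $\mu I-R+\chi\chi^\top=\mu I+A$. The block of $A$ on $X_0\cup X_1\cup X_2$ is positive semidefinite, and its other $O(bm)$ entries are bounded. Hence
$$
\mu+40\theta\ge-s+\big(\mu-O(\sqrt{bm})\big)(1+s).
$$
This gives $s=O(\sqrt\beta)\le1/2$. Consequently $Z\succeq I/\sqrt2$ and $\|ZH^\top\|_1\ge\sqrt{s(1-s)}\ge s$.

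Next choose $\chi$ with $\chi^\top u=\|u\|_1$. Since $\mu I-R\succeq0$, (B.6) gives
$$
F_\circ(U)\ge f_\circ+\lambda E(u)+\lambda\|ZH^\top\|_1.
$$
Together with $E(u)\ge-40\theta$ and $\|Z^{-1}\|_1=O(1)$, this proves the first two assertions.

For the last one, replace $H$ by $(1-\alpha)H$ in (B.5), adjusting $Z$ accordingly. At $\alpha=0$, both $Z-I$ and $dZ/d\alpha$ are $O(\|H\|_1^2)$. The Laplacian term does not increase along this curve. The right derivative of the penalty is $\lambda(-2\|H\|_1+O(\|H\|_1^2))$, where we used $\|HH^\top\|_1\le\|H\|_1^2$. The speed of the curve is at most $\|H\|_1+O(\|H\|_1^2)$. Since $\|H\|_1=O(\theta)$, the slope is at least $\lambda$. ∎

### B.3 Complexity Analysis of ManPL and AManPL

For a low $U$, the vector $u$ is unique up to sign, because $Z$ is invertible. We say that $U$ is (firmly) at stage $k$ if $u$ or $-u$ is. For two low points, Lemma B.7 gives
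$$
\min_\pm\|u\pm u'\|\le\|uu^\top-u'u'^\top\|\le2\|U-U'\|+O(\theta). \tag{B.7}
$$
If $\|U-U'\|\le1/(40\sqrt n)$, the right side is at most $1/(10\sqrt b)$. Each cell sum then changes by at most $\omega/10$. Therefore, for such a pair,
$$
U\text{ is firmly at stage }k\quad\Longrightarrow\quad U'\text{ is at stage }k. \tag{B.8}
$$

**Lemma B.8.** *The instance of Section 3 satisfies Theorem 2.1(a). Let $U^0$ be a spectral embedding, and let $U^0,U^1,\dots$ satisfy $F(U^i)\le F(U^0)$ and $\|U^{i+1}-U^i\|\le1/(40\sqrt n)$.*

*(a) Each $U^i$ is low and firmly at a stage $k_i$, where $k_0\le1$ and $|k_{i+1}-k_i|\le1$.*

*(b) If $U^i$ is $\epsilon$-stationary and $\kappa_t\epsilon\le\lambda\eta/200$, then $k_i=N-1$.*

*Proof.* By (3.3), the function $F-F_\circ$ is bounded in absolute value by $\lambda\theta$ and is $(\lambda\eta/200)$-Lipschitz on $\mathcal M$. Lemma B.3 and Weyl's inequality give the eigengap.

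By the Davis–Kahan theorem (Yu et al., 2015, Theorem 2), some rotation $U_\circ$ of $I_{C-1}\oplus u_\circ$ satisfies
$$
\|U^0-U_\circ\|\le2^{3/2}\cdot12\,\|L-L_\circ\|=O(\eta n^{-3}).
$$
Since $F_\circ$ is $O(1)$-Lipschitz on $\mathcal M$, Lemma B.3 gives $F(U^0)\le f_\circ+22\lambda\theta$. Hence every $U$ with $F(U)\le F(U^0)$ is low. Lemma B.7 gives $F^*\ge f_\circ-41\lambda\theta$, so $\Delta\le63\lambda\theta\le50/n^2$.

The point $U_\circ$ is firmly at stage $0$. Applying (B.8) and Lemma B.5(b) along $U_\circ,U^0,U^1,\dots$ proves (a).

For (b), apply Lemma A.2 to $U^i$. The resulting point $\hat U$ is low, is at stage $k_i$ by (B.8), and satisfies $|\nabla F_\circ|(\hat U)\le\lambda\eta/100$. Lemma B.7 forces its block $H$ to vanish. The slope of $E$ at its vector $\hat u$ is then at most $\eta/100$, so Lemma B.6 forces $k_i=N-1$. ∎

*Proof of Theorem 2.1.* Choose the integer $d$ with
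$$
2^d\le\frac1{2400\,\kappa_tn^2\epsilon}<2^{d+1}.
$$
Use the clock with $m=d$ gates, and choose $b$ and $|X_0|$ so that the graph has exactly $n$ vertices.

Since $\epsilon\ge2^{-cn}$, we have $d\le cn$, so $\beta$ is small when $c$ is small. Since $\epsilon\le cn^{-3}$, we also have $\Lambda\ge b$. The construction therefore applies, and Lemma B.8 gives (a). Moreover,
$$
\lambda\eta\ge\frac1{12n^22^d}\ge200\kappa_t\epsilon.
$$

For (b), Lemma B.8 shows that $k_i$ moves from at most $1$ to $N-1$ in increments of at most one. It therefore visits $6,8,10,\dots$ for the first time in this order. Let $U$ and $U'$ be the iterates at the first visits to $k$ and $k+2$.

The vertices of $X_{k+3}$ are stray at stage $k$, so $\|u_{X_{k+3}}\|=O(\sqrt\theta)$. On the other hand, $\|u'_{X_{k+3}}\|\ge1/5$. By (B.7), $\|U-U'\|\ge1/12$. There are $\lfloor(N-7)/2\rfloor\ge2^d$ such pairs. Hence
$$
\sum_{i<K}\|U^{i+1}-U^i\|\ge\frac{2^d}{12}\ge\frac{c_1}{n^2\epsilon},\qquad c_1=\frac1{57600\,\kappa_t}.
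$$

For (c), condition (2.4) gives $F(U^i)\le F(U^0)$ and
$$
\sum_i\|U^{i+1}-U^i\|^2\le\frac{\Delta}{\sigma}\le\frac{50}{\sigma n^2}.
$$
For large $n$, every step is therefore shorter than $1/(40\sqrt n)$, and the preceding bound applies. By the Cauchy–Schwarz inequality,
$$
\frac{c_1^2}{n^4\epsilon^2}\le K\sum_{i<K}\|U^{i+1}-U^i\|^2\le\frac{50K}{\sigma n^2}.
$$
Taking $c\le\min\{c_1,\sigma c_1^2/50\}$ completes the proof. ∎

*Proof of Theorem 2.2.* Consider a reversible circuit of Toffoli gates computing a bijection $\psi$, an input $y$, and an integer $J\ge1$ written in binary. Computing the iterate $\psi^J(y)$ is complete for $\mathrm{FP}^{\mathrm{PSPACE}}$ (Eppstein, 2021, Observation 9 and Theorem 3). Hence computing one specified bit of it is PSPACE-hard under Turing reductions.

Suppose that the circuit has $l$ gates. Build a network with layers $0,\dots,l$ wired in a cycle, where layer $i\ge1$ applies the $i$-th gate. Every other line of a layer, including every line of layer $0$, passes through the first bit of its own identity gate. The two remaining bits of such a gate hold $0$ and are wired back to it.

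Load $y$ into layer $0$ and zeros elsewhere. After $\nu=(l+1)J$ steps, layer $0$ holds $\psi^J(y)$. The specified bit then determines whether a known gate $j$ holds $100$ or $000$.

Let $d\ge2$ be minimal with $3\cdot2^d-4\ge\nu$, and add two disjoint clocks with $d$ gates each. The first starts at time $0$ and supplies the start pair and all nonzero weights. The second starts at time $3\cdot2^d-4-\nu$ and supplies the stop pair. The result is a timed run of length $\nu$. Apply Section 3 with $b$ a large constant multiple of $m$ and $\Lambda=\max\{b,6\cdot2^d\}$.

This takes polynomial time. The matrix $R$ depends only on the gates, the wires, the weights, the two marked pairs and the states $x^0,x^1,x^2$. Its top eigenpair can be computed to polynomially many bits in polynomial time. The entries of $R$ that are at least $1/2$ connect $\mathcal V$, so every entry of $u_\circ$ is at least $(4n+2)^{-n}n^{-1/2}$. Polynomially many bits of $S_\circ$ therefore suffice for (3.3).

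As in the preceding proof, the ManPL iterates satisfy the hypotheses of Lemma B.8. The step sizes $\alpha_i$ are bounded away from zero (Wang et al., 2020, Appendix B.1), so (2.2) gives $V(U^i)\to0$. All sufficiently late iterates are thus firmly at stage $N-1$.

Let $v=(N\bmod6,j,100)$ and $v'=(N\bmod6,j,000)$. Exactly one of them lies in $X_N$, and its row has norm at least $1/(5\sqrt m)$. The other is stray, so its row has norm $O(\beta/\sqrt m)$ by Lemmas B.5 and B.7. These bounds pass to every limit point. Comparing the two rows therefore reveals the specified bit. ∎

*Proof of Theorem 4.1.* Take all $T$ affinity matrices equal to $S$. The objective becomes $F(U)+\rho\sum_\ell w_\ell\log w_\ell$. Every minimization in $w$, including the initial one, returns the uniform vector. Hence the iterates $U^i$, the stationarity measure and the initial gap of AManPL coincide with those of ManPL. ∎
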